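# CONVERGENCE RATES OF A SCALARIZATION METHOD FOR MINIMAL POINTS UNDER TRANSITIVE VARIABLE ORDERING STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case speed, over all permitted choices of directions, of the descent method of Bouza and Tammer for a bounded set and a transitive variable domination structure. For uniformly solid Bishop–Phelps cones in a Banach space, the number of iterations per binary digit of accuracy is bounded in terms of a constant measuring the asymmetry of the norm along Birkhoff orthogonal directions. The bound is optimal up to an absolute factor in every space $\ell_p(X)$. In infinite-dimensional $L_p$ this number is $(1+o(1))\,p/\ln p$ as $p\to\infty$. After an arbitrarily small change of any infinite-dimensional norm, or in $\mathbb R^3$ without transitivity, the residuals can exceed any decreasing summable sequence. For normal cones and essentially steepest directions, a linear rate depending only on the space exists if and only if the space has finite cotype.

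*2020 Mathematics Subject Classification.* 90C29, 90C48, 90C60, 46B20.

*Key words and phrases.* Vector optimization, variable domination structure, Bishop–Phelps cone, rate of convergence, Birkhoff orthogonality, cotype.

## 1. Introduction

Let $A$ be a subset of a Banach space $Y$, and let a cone $K(y)$ describe the preferences at each $y\in Y$. A point $y\in A$ is minimal if $y-K(y)$ contains no other point of $A$; see [7] for the theory of such problems and [4] for a gradient method. Extending the scalarizations of [10, 14], Bouza and Tammer [5] introduced the functional

$$\psi(y,r)=\inf\{t\in\mathbb R:\ y+tr\in A+K(y)\}$$

and a descent method based on it. The method selects any improving direction and takes the longest admissible step whose length is a power of two. The freedom of direction matters when directions are supplied by a decision maker, as in interactive methods such as [13].

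Theorem 4.4 of [5] treats $Y=\mathbb R^m$, a convex set $A$ with interior points, and a continuous map $K$ with values in a common pointed cone. It states that a generated sequence with an accumulation point converges to a weakly minimal point. To our knowledge, no rate has been published for this method. We ask which rates are possible, and in which Banach spaces.

Our upper bounds assume that $A$ is bounded and that the domination relation is transitive, which is hypothesis (a) of [5, Proposition 3.5]. They need neither convexity of $A$ nor continuity of $K$. All our slow examples have convex $A$ and continuous $K$. They are lower bounds for this method, not for all algorithms.

The main results concern uniformly solid Bishop–Phelps cones, a standard model for variable orders (see [7, 8] and [5, Remark 5.7]). Let $\kappa(Y)$ be the worst-case number of iterations per binary digit of accuracy (Definition 3.1), and let $\alpha(Y)$ be the constant of Definition 1.1. We prove

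$$\tfrac12\,\alpha(Y)\le\kappa(Y)\le\tfrac52\,\alpha(Y)+8.$$

The upper bound holds in every Banach space. The lower bound holds in a class containing all spaces $\ell_p(X)$ and $L_p([0,1];X)$. For infinite-dimensional $L_p$ spaces and Schatten classes we find the order of $\kappa$ for all $1<p<\infty$, and the exact asymptotics

$$\kappa=(1+o(1))\,\frac{p}{\ln p}\qquad(p\to\infty).$$

Some of the tools have predecessors. Finiteness of $\alpha(Y)$ is a form of Benoist's quasisymmetric convexity [3], and other constants comparing orthogonality types appear in [2]. Inequality (3.1) is a relaxed triangle inequality, akin to the engulfing property of convex functions [9]. The auxiliary finite-dimensional estimate in Proposition 2.4 uses a familiar volume argument; compare the determinant argument in [6].

Section 2 describes the method. Section 3 contains the main results. Section 4 shows that linear convergence is lost under small changes of the norm, and also without transitivity. Section 5 treats steepest directions and arbitrary normal cones, where cotype is decisive.

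Throughout, $Y$ is a real Banach space with $\dim Y\ge2$, and $B(y,\varepsilon)$ is a closed ball. A *norming functional* of $z\ne0$ is an element $g\in Y^*$ with $\|g\|=1$ and $g(z)=\|z\|$. We write $\ell_p^n(E)$ for the $\ell_p$-sum of $n$ copies of $E$.

**Definition 1.1.** A vector $x$ is **Birkhoff orthogonal** to $h$, written $x\perp h$, if $\|x+th\|\ge\|x\|$ for all $t\in\mathbb R$. We put

$$\alpha(Y):=\inf\{\alpha\ge1:\ \|x-h\|\le\|x+\alpha h\|\text{ whenever }x\perp h\}\in[1,\infty].$$

If $x\perp h$, then $\|x+th\|$ is nondecreasing in $|t|$ on each half-line. The infimum is attained when it is finite, and it equals $1$ in Hilbert spaces.

## 2. Solution concepts and the descent method

We always assume the following.

- The set $A\subset Y$ is nonempty and bounded, with diameter $D$.
- Each $K(y)$ is a closed, convex, pointed cone with nonempty interior.

**Definition 2.1.** The **residuals** of $y\in A$ are

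$$\delta(y):=\sup_{b\in A}\operatorname{dist}\big(y-b,\,Y\setminus K(y)\big),$$

$$\mu(y):=-\inf_{r\in K(y),\,\|r\|=1}\psi(y,r)=\sup\{\|s\|:\ s\in K(y),\ y-s\in A+K(y)\}.$$

Thus $\mu(y)=0$ exactly when $y$ is minimal. Likewise, $\delta(y)=0$ exactly when $y$ is weakly minimal, that is, $A\cap(y-\operatorname{int}K(y))=\emptyset$. We have $\delta\le\mu$. If $\|e\|=1$ and $B(e,\rho)\subset K(y)$, then $\delta(y)\le-\psi(y,e)\le\delta(y)/\rho$.

The method of [5] is as follows. The requirement $r_n\in K(y_n)$ is not displayed in its listing, but is used in its convergence proof.

**Algorithm 1.** Start with $y_0\in A$. For $n=0,1,\dots$:

- Stop if $\mu(y_n)=0$. Otherwise choose a unit vector $r_n\in K(y_n)$ with $\psi(y_n,r_n)<0$.
- Let $j_n$ be the largest integer $j$ with $y_n-2^jr_n\in A+K(y_n)$.
- Choose $k_n\in K(y_n)$ such that $y_{n+1}:=y_n-2^{j_n}r_n-k_n\in A$.

The numbers $t\ge0$ with $y_n-tr_n\in A+K(y_n)$ form an interval. Writing $K_n=K(y_n)$ and $s_n=2^{j_n}r_n$, we can therefore describe the infinite sequences generated by the method as follows.

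**Definition 2.2.** A sequence $\{y_n\}\subset A$ is a **run** if there are $s_n,k_n\in K_n$ such that $\|s_n\|$ is an integer power of two and

$$y_{n+1}=y_n-s_n-k_n,\qquad y_n-2s_n\notin A+K_n.\tag{2.1}$$

The domination relation is transitive if and only if

$$K(y-k)\subset K(y)\quad\text{for all }y\in Y,\ k\in K(y).\tag{T}$$

Under (T), every run satisfies $K_{n+1}\subset K_n$. Constant maps satisfy (T), and most of our examples come from the next observation.

**Lemma 2.3.** *Let $K$ be constant. Suppose that $s_n,k_n\in K$ are absolutely summable and that each $\|s_n\|$ is a power of two. Put $y_n=\sum_{j\ge n}(s_j+k_j)$, and assume $y_n-2s_n\notin K$ for all $n$. Then $\{y_n\}$ is a run for $A=K\cap B(0,R)$ with $R$ large, and*

$$\delta(y_n)=\operatorname{dist}(y_n,Y\setminus K),\qquad \mu(y_n)=\sup\{\|s\|:s\in K\cap(y_n-K)\}.$$

*Proof.* For large $R$, all $y_n$ belong to $A$. The assertions follow from $0\in A\subset K$ and $A+K=K$. □

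**Proposition 2.4.** *If $\dim Y=m<\infty$ and (T) holds, every run satisfies $\delta(y_N)\le2\mu(y_0)\,2^{-N/m}$.*

*Proof.* Suppose $b\in A$ and $B(y_N-b,\delta)\subset K_N$. Put $z_n=y_n-b$ and $I_n=K_n\cap(z_n-K_n)$. By (T), $I_{n+1}$ is contained in $I'=K_n\cap(z_n-s_n-K_n)$. Both $I'$ and $I'+s_n$ lie in $I_n$. They are disjoint, since a common point would give $z_n-2s_n\in K_n$. Hence $\operatorname{vol}I_{n+1}\le\frac12\operatorname{vol}I_n$. Finally, $I_0\subset B(0,\mu(y_0))$ and $I_N\supset B(z_N/2,\delta/2)$. □

**Remark 2.5.** Under (T), slow convergence requires changes of direction. If $r_n=e$ for all $n$, then $\rho_n=-\psi(y_n,e)$ satisfies $\rho_{n+1}\le\rho_n-\|s_n\|\le\rho_n/2$.

## 3. Bishop–Phelps domination structures

The estimate of Proposition 2.4 deteriorates with the dimension. For Bishop–Phelps cones we now replace the dimension by a constant of the norm.

**Definition 3.1.** A pair $(A,K)$ is **admissible** if (T) holds and

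$$K(y)=\{z\in Y:\ \|z\|\le a(y)(z)\}$$

for a map $a:Y\to Y^*$ satisfying the uniform solidity condition $\gamma:=\inf_{y\in A}\|a(y)\|-1>0$. We denote by $\kappa(Y)$ the infimum of all $\kappa>0$ such that every run of every admissible pair satisfies $\delta(y_n)=O(2^{-n/\kappa})$, with $\inf\emptyset=\infty$.

**Example 3.2.** Let $g\in Y^*$ have norm one, and let $\lambda:\mathbb R\to[2,3]$ be increasing. Then $a(y)=\lambda(g(y))\,g$ defines a nonconstant structure which is admissible for every $A$, because $g\ge0$ on each $K(y)$.

### 3.1. Upper bounds

We work with the condition

$$1-f(u)\le P\,(1-g(u))+Q\,(1-f(x))\tag{3.1}$$

for all unit vectors $u,x\in Y$ and unit functionals $f,g\in Y^*$ with $g(x)=1$.

**Lemma 3.3.** *If $\alpha=\alpha(Y)<\infty$, then (3.1) holds with $P=Q=1+\alpha$.*

*Proof.* Put $\varepsilon=1-g(u)\ge0$ and $h=u-g(u)x$. Since $g(h)=0$, we have $x\perp h$. Hence

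$$f(x)-f(h)/\alpha\le\|x-h/\alpha\|\le\|x+h\|=\|u+\varepsilon x\|\le1+\varepsilon.$$

It follows that

$$1-f(u)=1-f(x)+\varepsilon f(x)-f(h)\le(1+\alpha)(1-f(x)+\varepsilon).\qquad\square$$

The next lemma controls the change of cone between iterations.

**Lemma 3.4.** *Let $a,a'\in Y^*$. If $K'=\{z:\|z\|\le a'(z)\}$ is contained in $\{z:\|z\|\le a(z)\}$, then $a'\le a$ on $K'$.*

*Proof.* Choose $v\ne0$ with $a'(v)=0$. For $z\in K'$, the line $z+\mathbb Rv$ meets $K'$ in a compact segment containing $z$. At its endpoints we have $a'=\|\cdot\|\le a$. Linearity gives the claim. □

**Proposition 3.5.** *Assume (3.1) with $P\ge2$ and $Q>0$. For $0<\eta\le1$ put*

$$\kappa=\frac{3P}{2\eta}+\frac{(1+\eta)Q}{2}+5.$$

*Then every run of an admissible pair satisfies*

$$\delta(y_N)\le\frac{4\|a(y_0)\|D}{\gamma}\,2^{-N/\kappa}.$$

*Proof.* Let $b\in A$ and $\delta>0$ satisfy $B(y_N-b,\delta)\subset K_N$. For $n\le N$ put

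$$z_n=y_n-b,\qquad a_n=a(y_n),\qquad \sigma_n(z)=a_n(z)-\|z\|,\qquad \tau_n=a_n(z_n).$$

We show that every iteration substantially reduces either $\sigma_n(z_n)$ or $\tau_n$.

The function $\sigma_n$ is superadditive, and it is nonnegative on $K_n$. By (T) and backward induction, $z_n\in K_n$. Since $z_n-s_n=z_{n+1}+k_n$, Lemma 3.4 gives

$$\begin{aligned}\sigma_{n+1}(z_{n+1})&\le\sigma_n(z_n-s_n)\le\sigma_n(z_n),\\ \tau_{n+1}&\le a_n(z_n-s_n)\le\tau_n-\|s_n\|.\end{aligned}\tag{3.2}$$

For each unit vector $v$ we have $z_N-\delta v\in K_N$, so $\sigma_N(z_N)\ge\sigma_N(\delta v)=\delta(a_N(v)-1)$. Taking the supremum over $v$ yields

$$\gamma\delta\le\sigma_n(z_n)\le\tau_n\le\|a_0\|D\qquad(0\le n\le N).\tag{3.3}$$

Fix $n<N$ and omit this index from $a,\sigma,s$. Put $z'=z_n-s$ and $\bar z=z'+\eta s$. Then $0<\sigma(\bar z)\le\sigma(z_n)$. Let $x=\bar z/\|\bar z\|$ and $u=s/\|s\|$, let $g$ be a norming functional of $x$, and put

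$$d=(a-g)(s)=\sigma(s)+\|s\|(1-g(u))\ge0.$$

By (2.1), $z'-s\notin K_n$. A norming functional $f$ of $z'-s$ therefore satisfies $(a-f)(z')<(a-f)(s)$. With $\beta=1-f(x)\ge0$, this gives

$$\sigma(\bar z)+\|\bar z\|\beta=(a-f)(\bar z)<(1+\eta)(a-f)(s).\tag{3.4}$$

Since $(a-f)(s)=\sigma(s)+\|s\|(1-f(u))$, we also have

$$(a-f)(s)\le d+2\|s\|,\qquad (a-f)(s)\le Pd+Q\|s\|\beta,\tag{3.5}$$

where the second inequality uses (3.1).

*Case 1: $2Pd\ge\sigma(\bar z)$.* Then

$$\sigma_{n+1}(z_{n+1})\le\sigma(z')\le(a-g)(z')=\sigma(\bar z)-\eta d\le\Big(1-\frac{\eta}{2P}\Big)\sigma_n(z_n).$$

*Case 2: $2Pd<\sigma(\bar z)$.* By (3.4) and the first inequality in (3.5),

$$\sigma(\bar z)<2d+4\|s\|\le\tfrac12\sigma(\bar z)+4\|s\|,$$

so $\sigma(\bar z)<8\|s\|$. The second inequality in (3.5) gives $\|\bar z\|\beta<(1+\eta)Q\|s\|\beta$. Thus $\beta>0$ and $\|\bar z\|<(1+\eta)Q\|s\|$. With $Q'=(1+\eta)Q+8$, we obtain

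$$\tau_{n+1}\le a(\bar z)=\sigma(\bar z)+\|\bar z\|<Q'\|s_n\|.\tag{3.6}$$

It remains to count the iterations. Put $\Lambda=\log_2(\|a_0\|D/(\gamma\delta))$. By (3.2) and (3.3), Case 1 occurs at most $(2P\ln2/\eta)\Lambda\le 3P\Lambda/(2\eta)$ times.

Next consider the indices in Case 2 for which $\tau_{n+1}\in[2^{i-1}Q',2^iQ')$, where $i\in\mathbb Z$ is fixed. By (3.6), $\|s_n\|>2^{i-1}$. Step lengths are powers of two, so $\|s_n\|\ge2^i$. By (3.2), the corresponding values $\tau_{n+1}$ are at least $2^i$ apart. There are therefore at most $Q'/2+1$ such indices. At most $\Lambda+2$ of these intervals meet the range in (3.3). Altogether $N\le\kappa(\Lambda+2)$, which is the required bound on $\delta$. □

### 3.2. Lower bounds

In every space $\kappa(Y)\ge\frac12$. To see this, apply Lemma 2.3 with $k_n=0$ and $s_n=4^{-n}e$, where $e$ is a unit vector in the interior of a Bishop–Phelps cone. Slower runs arise from many copies of one asymmetric pair of vectors.

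**Proposition 3.6.** *Let $x\perp h$ in a normed space $E$, and suppose that $\|x+\alpha h\|<\|x-h\|$ for some $\alpha\ge1$. Let $J\ge2$ and $M\ge1$ be integers with*

$$2(M-1)\le\alpha-\frac{\alpha}{2^J-1}.\tag{3.7}$$

*If $Y$ contains $\ell_p^{JM}(E)$ isometrically for some $1\le p\le\infty$, then $\kappa(Y)\ge M$. This is witnessed by a constant cone and a closed convex set $A$ with interior points.*

*Proof.* The vectors $x,h$ are nonzero and Birkhoff orthogonal, hence linearly independent. Index the $L=JM$ copies of $E$ modulo $L$. Let $w=(x,\dots,x)$, and let $h_i$ have entry $h$ in position $i$ and zero elsewhere. Scale $x$ and $h$ together so that the vectors $u_i=w+\alpha h_i$ have norm one.

The numbers $\|w-h_i\|$ are equal and exceed one. Choose $R$ with $1<R<\|w-h_i\|$, and choose $a\in Y^*$ with $a(w)=R$ and $a(h_i)=0$ for all $i$. Then $\|a\|>1$, and every $u_i$ is an interior point of $K=\{z:\|z\|\le a(z)\}$.

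Define

$$s_n=2^{-\lfloor n/M\rfloor}u_n,\qquad k_n=0,\qquad y_n=\sum_{j\ge n}s_j.$$

Summing the geometric series gives

$$z:=2^{\lfloor n/M\rfloor}(y_n-2s_n)=\tau w+\sum_it_ih_i,$$

where

$$0\le\tau\le2(M-1),\qquad t_n=-\alpha+\frac{\alpha}{2^J-1}<0.$$

By (3.7), $t_n\le-\tau$.

If $\tau=0$, then $a(z)=0<\|z\|$. If $\tau>0$, Birkhoff orthogonality shows that every entry of $z$ has norm at least $\tau\|x\|$, and that entry $n$ has norm at least $\tau\|x-h\|$. Hence

$$\|z\|\ge\tau\|w-h_n\|>\tau R=a(z).$$

In both cases $z\notin K$, so Lemma 2.3 applies. Each $y_n$ is an interior point of $K$, and $y_{n+L}=2^{-J}y_n$. Therefore $\delta(y_n)\ge c\,2^{-n/M}$ for some $c>0$. □

**Theorem 3.7.**

(i) *Every Banach space satisfies $\kappa(Y)\le\frac52\alpha(Y)+8$.*

(ii) *If, for some $1\le p\le\infty$, $Y$ contains $\ell_p^n(E)$ isometrically for all $n$, then $\kappa(Y)\ge\frac12\alpha(E)$.*

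(iii) *Suppose that $Y$ contains $\ell_p^2(Y)$ isometrically for some $p$, as do $\ell_p(X)$ and $L_p([0,1];X)$ for every nonzero Banach space $X$. Then*

$$\tfrac12\alpha(Y)\le\kappa(Y)\le\tfrac52\alpha(Y)+8.$$

*In particular, for these spaces $\kappa(Y)$ is finite if and only if $\alpha(Y)$ is finite.*

*Proof.* (i) Combine Lemma 3.3 with Proposition 3.5 for $\eta=1$.

(ii) Since $\kappa(Y)\ge\frac12$, we may assume $\alpha(E)>1$. For $1\le\alpha<\alpha(E)$, put $M=\lceil\alpha/2\rceil$. Then (3.7) holds for large $J$, and Proposition 3.6 gives $\kappa(Y)\ge\alpha/2$.

(iii) By iteration, $Y$ contains every $\ell_p^n(Y)$. Apply (i) and (ii). □

**Remark 3.8.** The lower bound in (iii) fails without an assumption on the space. In $\ell_\infty^2$, the pairs $x=(1,1)$, $h=(0,-1/\alpha)$ show that $\alpha(\ell_\infty^2)=\infty$. On the other hand, $\kappa(\ell_\infty^2)\le2$ by Proposition 2.4.

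### 3.3. Lebesgue spaces and Schatten classes

For $1<p<\infty$ put $p'=p/(p-1)$ and

$$\varphi_p(t)=|1+t|^p-1-pt,\qquad \alpha_p=\inf\{\alpha\ge1:\ \varphi_p(-t)\le\varphi_p(\alpha t)\text{ for all }t\in\mathbb R\}.$$

**Lemma 3.9.**

(i) *$\alpha_p=\alpha_{p'}$.*

(ii) *For $p\ge2$,*

$$\frac{p}{4\ln p}\le\frac{2}{(5p)^{1/p}-1}\le\alpha_p\le1+\frac{4p}{\ln p}.$$

(iii) *Fix $0<\varepsilon<1$ and put $\beta=(2+\varepsilon)p/\ln p$. For all sufficiently large $p$, we have $\varphi_p(-t)\le\varepsilon\varphi_p(\beta t)$ for all $t\in\mathbb R$.*

*Proof.* (i) The functions $\varphi_p/p$ and $\varphi_{p'}/p'$ are Fenchel conjugates. Conjugating the inequality $\varphi_p(-t)\le\varphi_p(\alpha t)$ gives $\varphi_{p'}(s/\alpha)\le\varphi_{p'}(-s)$ for all $s$. Now substitute $s=-\alpha t$.

For the rest of the proof let $p\ge2$, $\varphi=\varphi_p$, $t>0$ and $\lambda\ge1$. Since $\varphi''(-t)\le\varphi''(t)$, and $\varphi$ is convex with $\varphi(0)=\varphi'(0)=0$,

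$$\varphi(-t)\le\varphi(t)\le\varphi(\lambda t)/\lambda.\tag{3.8}$$

Taylor's formula gives $\varphi(t)\le\frac12p^2t^2e^{pt}$. Bernoulli's inequality for $((1-t)^2)^{p/2}$ gives $\varphi(-t)\ge\frac12pt^2$. Hence

$$\frac{\varphi(t)}{\varphi(-\lambda t)}\le\frac{pe^{pt}}{\lambda^2}.\tag{3.9}$$

For $\lambda t>1$, the definition of $\varphi$ also gives

$$\frac{\varphi(t)}{\varphi(-\lambda t)}\le\Big(\frac{1+t}{\lambda t-1}\Big)^p.\tag{3.10}$$

In view of (3.8), the upper bounds only require estimates of this quotient.

(ii) Take $\lambda=1+4p/\ln p\ge p^{3/4}$. If $t\ge2/(\lambda-1)$, the right side of (3.10) is at most one. Otherwise $e^{pt}\le\sqrt p$, and the right side of (3.9) is at most one. Thus $\alpha_p\le\lambda$.

For the lower bound take $t=(5p)^{1/p}-1$. If $t>2$, then $\alpha_p\ge1>2/t$. If $t\le2$, then $\varphi(t)\ge3p-1>2p=\varphi(-2)$, and again $\alpha_p\ge2/t$. Finally, $\xi=\ln(5p)/p\le1.2$ and $5p\le p^4$, so $t=e^\xi-1\le2\xi\le8(\ln p)/p$.

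(iii) Take $\lambda=\beta$, which exceeds $1/\varepsilon$ for large $p$. Put $\theta=(2+\varepsilon/2)/(2+\varepsilon)<1$. If $\beta t\le2+\varepsilon/2$, the right side of (3.9) is at most $p^{1+\theta}/\beta^2$. Otherwise we use (3.10), whose right side decreases in $t$ and is at most

$$\Big(\frac{1+3/\beta}{1+\varepsilon/2}\Big)^p.$$

Both bounds tend to zero as $p\to\infty$. □

We regard the Schatten class $S_p$ of operators on $\ell_2$ as a real Banach space. Heinävaara [11, Corollary 1.5] proved that each of its two-dimensional real subspaces is isometric to a subspace of an $L_p$ space.

**Theorem 3.10.** *Let $1<p<\infty$ and $p^*=\max\{p,p'\}$. Let $Y$ be an infinite-dimensional real $L_p$ space or $S_p$. Then*

$$\frac{p^*}{8\ln p^*}\le\kappa(Y)\le\frac{14\,p^*}{\ln p^*},\qquad\text{and}\qquad \kappa(Y)=(1+o(1))\frac{p}{\ln p}\quad\text{as }p\to\infty.$$

*Moreover, for $m\ge2$, $\kappa(\ell_p^m)$ lies between two absolute positive multiples of $\min\{m,\,p^*/\ln p^*\}$.*

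*Proof.* *Upper bounds.* Suppose that $\varepsilon,\beta>0$ satisfy $\varphi_p(-t)\le\varepsilon\varphi_p(\beta t)$ for all $t$. Letting $t\to\infty$ gives $1\le\varepsilon\beta^p$. We claim that (3.1) holds with

$$P=1+\varepsilon\beta,\qquad Q=1+\beta.\tag{3.11}$$

Take $u,x,f,g$ as in (3.1), put $h=u-x$, and regard the span of $x$ and $h$ as a subspace of $L_p$. The norm of $L_p$ is smooth, so $g(h)=\int|x|^{p-1}\operatorname{sgn}(x)\,h$. Consequently,

$$\phi(t):=\|x+th\|^p-1-pt\,g(h)=\int_{x\ne0}|x|^p\varphi_p(th/x)+|t|^p\int_{x=0}|h|^p.$$

It follows that $\phi(-1/\beta)\le\varepsilon\phi(1)=\varepsilon p(1-g(u))$. On the other hand, the inequality $\|v\|^p\ge1+p(f(v)-1)$ gives

$$\phi(-1/\beta)\ge p\Big(f(x)-1+\frac{g(h)-f(h)}{\beta}\Big).$$

Since $g(h)=g(u)-1$, we obtain

$$-f(h)\le(1+\varepsilon\beta)(1-g(u))+\beta(1-f(x)).$$

Adding $1-f(x)$ proves the claim.

With $\varepsilon=\eta=1$ and $\beta=\alpha_p$, Proposition 3.5 and Lemma 3.9 give

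$$\kappa(Y)\le\frac{21}{2}+\frac{10p^*}{\ln p^*}\le\frac{14p^*}{\ln p^*},$$

because $p^*/\ln p^*\ge e$. Next take $\varepsilon,\beta$ as in Lemma 3.9(iii), and $\eta=\sqrt\varepsilon$. Proposition 3.5 with (3.11) yields

$$\limsup_{p\to\infty}\ \kappa(Y)\frac{\ln p}{p}\le\Big(1+\frac\varepsilon2\Big)(1+4\sqrt\varepsilon).$$

Now let $\varepsilon\to0$.

*Lower bounds.* In $\ell_p^2$, the vector $x=(1,\lambda)$ with $\lambda>0$ is Birkhoff orthogonal to $h=(1,-\lambda^{1-p})$. For fixed $t$,

$$\|x+th\|^p-\|x\|^p=\varphi_p(t)+\lambda^p\varphi_p(-t\lambda^{-p})\longrightarrow\varphi_p(t)\qquad(\lambda\to\infty).$$

Hence $\alpha(\ell_p^2)\ge\alpha_p$. The space $Y$ contains every $\ell_p^{2n}$, so Theorem 3.7(ii) gives $\kappa(Y)\ge\alpha_p/2$. Both lower bounds now follow from Lemma 3.9, since $(5p)^{1/p}-1\sim(\ln p)/p$.

*Finite dimension.* The upper bound proved above also applies to $\ell_p^m$, and Proposition 2.4 gives $\kappa(\ell_p^m)\le m$. If $m\ge4$ and $1\le\alpha<\alpha_p$, Proposition 3.6 applies with $E=\ell_p^2$, $J=2$ and $M=\min\{\lfloor m/4\rfloor,\lceil\alpha/3\rceil\}$. If $m<4$ or $\alpha_p=1$, the bound $\kappa\ge\frac12$ suffices. □

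**Remark 3.11.** The spaces $\ell_1^2$ and $\ell_\infty^2$ are isometric. By Remark 3.8 and Theorem 3.7(ii), $\kappa=\infty$ for $\ell_1$, $L_1[0,1]$, $c_0$ and $\ell_\infty$.

## 4. Limits of linear convergence

Suppose that all cones along a run lie in $\{z:\|z\|\le a(z)\}$ for one $a\in Y^*$. This holds for admissible pairs, and also under the hypotheses of [5, Theorem 4.4]. By (2.1), $\delta(y_n)\le2\|s_n\|\le2a(y_n-y_{n+1})$. Therefore

$$\sum_n\delta(y_n)\le2\|a\|D.$$

We show that no better rate holds in general. In this section, $\{\varepsilon_n\}$ is an arbitrary positive, nonincreasing, summable sequence.

**Theorem 4.1.** *Let $Y$ be infinite-dimensional and $0<\eta<1$. There are a norm $|\cdot|$ with $\|z\|\le|z|\le(1+2\eta)\|z\|$ and a constant solid Bishop–Phelps cone in $(Y,|\cdot|)$ with the following property. For each $\{\varepsilon_n\}$, some closed convex set $A$ has a run with $\delta(y_n)\ge\varepsilon_n$ for all $n$.*

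*Proof.* Take a unit vector $x$ with norming functional $g$. Every infinite-dimensional Banach space contains a normalized basic sequence [1]. Choose such a sequence $e,e_0,e_1,\dots$ in $\ker g$. Its coefficient functionals extend to functionals $e^*,e_0^*,e_1^*,\dots$ on $Y$ which vanish at $x$ and have norms bounded by some $C\ge1$. Define

$$f_n=(1+\eta)g-\frac\eta Ce_n^*,\qquad |z|=\max\Big\{\|z\|,\ \sup_n|f_n(z)|\Big\},\qquad a=(1+\eta)g+2e^*,$$

and $K=\{z:|z|\le a(z)\}$. The vectors $v_n=x+\eta e_n$ satisfy $|v_n|=1+\eta=a(v_n)$, so they lie in $K$. Since $|e|=1$ and $a(e)=2$, the $|\cdot|$-distance $\rho$ from $e$ to $Y\setminus K$ is positive.

Put $c=2C/(\rho\eta^2)$, and choose $c_n\in(c\varepsilon_n,2c\varepsilon_n]$ so that $|c_nv_n|$ is a power of two. Let $s_n=c_nv_n$ and $k_n=(\varepsilon_n-\varepsilon_{n+1})e/\rho$. The sums in Lemma 2.3 are

$$y_n=\frac{\varepsilon_n}{\rho}\,e+\sum_{j\ge n}c_jv_j.$$

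The functional $a-f_n$ is nonnegative on $K$, whereas

$$(a-f_n)(y_n-2s_n)=\frac{2\varepsilon_n}{\rho}-\frac{c_n\eta^2}{C}<0.$$

So Lemma 2.3 applies. Since $y_n\in\varepsilon_ne/\rho+K$, we have $\delta(y_n)\ge\varepsilon_n$. □

Together with Proposition 2.4, this shows that $\kappa$ is finite for every equivalent norm on $Y$ if and only if $\dim Y<\infty$. In finite dimension, transitivity cannot be omitted.

**Proposition 4.2.** *For each $\{\varepsilon_n\}$ there are a cube $A$ in Euclidean $\mathbb R^3$, a closed and lower semicontinuous map $K$ with values in a common closed convex pointed cone, and a run with $\delta(y_n)\ge\varepsilon_n$ for all $n$.*

*Proof.* Let $c_n$ be the least power of two with $c_n\ge\varepsilon_n$, and put $c_{-1}=c_0$. Choose $\theta_n\in(0,1]$ with $\theta_n\to0$ and $\sum c_n/\theta_n<\infty$. Put $t_n=\sum_{j\ge n}3c_j/\theta_j$.

By linear interpolation there are continuous functions $\lambda_1,\lambda_2:\mathbb R\to[0,1]$ whose values at $t_n$ are $(0,\theta_n)$ for even $n$ and $(\theta_n,0)$ for odd $n$. If $y$ has third coordinate $t$, let

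$$K(y)=\{z:\ z_1+\lambda_1(t)z_3\ge0,\ \ z_2+\lambda_2(t)z_3\ge0,\ \ z_3\ge0\}.$$

These cones are images of $\mathbb R^3_+$ under invertible matrices depending continuously on $y$. They contain $\mathbb R^3_+$, and they lie in the cone obtained for $\lambda_1=\lambda_2=1$.

Take $A=[0,t_0]^3$. Put $y_n=(3c_n,c_{n-1},t_n)$ for even $n$, and interchange the first two coordinates for odd $n$. For even $n$, the vectors

$$s_n=(2c_n,0,0),\qquad k_n=(0,\ c_{n-1}-3c_{n+1},\ 3c_n/\theta_n)$$

belong to $K_n$, and $y_{n+1}=y_n-s_n-k_n$. The first coordinate is nonnegative on $A+K_n$ and negative at $y_n-2s_n$. Odd indices are symmetric, so $\{y_n\}$ is a run. Finally, $0\in A$ and all coordinates of $y_n$ are at least $c_n$. Hence $\delta(y_n)\ge\varepsilon_n$. □

## 5. Steepest directions and general cones

We now allow general cones and restrict the directions. The natural choice is a minimizer of $\psi(y_n,\cdot)$ over the unit vectors of $K_n$; compare [5, Remark 4.1].

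**Definition 5.1.** A run is **steep** if $2\|s_n\|\ge\mu(y_n)$ for all $n$.

Every minimizing direction gives a steep step. A steep step exists whenever $0<\mu(y_n)<\infty$, even if there is no minimizer.

A cone $K$ is *normal* if $\|s\|\le c\|s+k\|$ for some $c$ and all $s,k\in K$. Normality of $K(y)$ ensures $\mu(y)<\infty$. The space $Y$ has *finite cotype* if there are $q\in[2,\infty)$ and $C\ge1$ such that every finite family satisfies

$$\Big(\sum\|x_i\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum\pm x_i\Big\|,\tag{5.1}$$

where the signs are independent and uniform. By the Maurey–Pisier theorem [12], a space without finite cotype contains a $(1+\eta)$-isomorphic copy of $\ell_\infty^L$ for every $L$ and every $\eta>0$.

**Theorem 5.2.** *The following statements are equivalent.*

(a) *$Y$ has finite cotype.*

(b) *There is $\kappa<\infty$ such that $\mu(y_n)=O(2^{-n/\kappa})$ for every bounded $A$, every map $K$ with normal values satisfying (T), and every steep run.*

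(c) *There is $\kappa<\infty$ such that $\delta(y_n)=O(2^{-n/\kappa})$ for every bounded closed convex $A$, every constant normal cone, and every steep run.*

*If these statements hold and $A$ is closed, every run in (b) converges to a minimal point $\bar y$, and $\|y_n-\bar y\|\le\mu(y_n)$.*

*Proof.* (a)⇒(b). Write $\mu_n=\mu(y_n)$. Let $s$ be the sum of any subfamily of $s_n,\dots,s_{N-1}$. By (T), $s\in K_n$ and $y_n-s\in y_N+K_n$, so $\|s\|\le\mu_n$. Every signed sum of these vectors therefore has norm at most $2\mu_n$. Steepness and (5.1) give

$$T_n:=\sum_{j\ge n}\mu_j^q\le(4C)^q\mu_n^q.$$

Thus $T_{n+1}\le(1-(4C)^{-q})T_n$, and

$$\mu_n\le4C\mu_0\big(1-(4C)^{-q}\big)^{n/q}.$$

This proves (b).

For $N\ge n$ we also have $y_n-y_N\in K_n$, so $\|y_n-y_N\|\le\mu_n$. If $A$ is closed, the run therefore converges to some $\bar y\in A$ with $\|y_n-\bar y\|\le\mu_n$ and $y_n-\bar y\in K_n$. By (T), $K(\bar y)\subset K_n$, and hence $\mu(\bar y)\le\mu_n$ for all $n$. So $\bar y$ is minimal.

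(b)⇒(c) follows from $\delta\le\mu$.

(c)⇒(a). Suppose that (a) fails, and fix $L$. There are linearly independent unit vectors $e_i$, indexed modulo $L$, with $\|\sum t_ie_i\|\le\frac{11}{10}\max|t_i|$. Let $f_i\in Y^*$ be biorthogonal to them, and put

$$K=\Big\{z:\ f_i(z)\ge0\text{ for all }i,\quad \Big\|z-\sum_if_i(z)e_i\Big\|\le\frac1{10L}\sum_if_i(z)\Big\}.$$

On this closed convex cone, $\|z\|\le\frac65\max_if_i(z)$, so $K$ is pointed and normal. Its interior contains all combinations of the $e_i$ with positive coefficients.

Take $s_n=4^{-\lfloor n/L\rfloor}e_n$, $k_n=0$ and $y_n=\sum_{j\ge n}s_j$. Then $f_i(y_n)\le\frac43\|s_n\|$ for all $i$. In particular $f_n(y_n-2s_n)<0$, so Lemma 2.3 gives a run. For $s\in K\cap(y_n-K)$ we have $0\le f_i(s)\le f_i(y_n)$, and hence $\|s\|\le\frac85\|s_n\|$. The run is therefore steep.

Each $y_n$ is interior, and $y_{n+L}=y_n/4$. Thus $\delta(y_n)\ge c\,2^{-2n/L}$ for some $c>0$. Since $L$ is arbitrary, (c) fails. □

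**Example 5.3.** Without finite cotype, a steep run may diverge. In $\ell_\infty$ with its positive cone, take $A=[0,\frac32]^{\mathbb N}$ and $y_0=(\frac32,\frac32,\dots)$. Subtracting the coordinate unit vectors one after another gives a steep run with $\|y_{n+1}-y_n\|=1$ and $\delta(y_n)\ge\frac12$.

## 6. Conclusions

For bounded sets and transitive, uniformly solid Bishop–Phelps structures, the residual $\delta$ of the method of [5] decreases linearly whenever $\alpha(Y)<\infty$. In the spaces $\ell_p(X)$, the constant $\alpha$ determines the worst-case number of iterations per digit up to an absolute factor. This behavior depends on the particular norm. For steep runs and normal cones, a uniform linear rate is instead equivalent to finite cotype, an isomorphic property.

Two questions remain open here. We have determined only the order of $\kappa(L_p)$ as $p\to1$, and not its leading constant. We also do not know a characterization of $\kappa(Y)<\infty$ for all Banach spaces.
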